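\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\grad}{\nabla}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\defeq}{\triangleq}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Supervised Gradients and Optimal Finite Nudging in Thermal Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a Gibbs ensemble, the finite-nudge update of Equilibrium Propagation (EP) is known to be the exact gradient of a free-energy surrogate. We obtain the gradient of the supervised loss itself. When the loss enters the energy through a logarithm, three real equilibrium phases give this gradient exactly, by a local formula at finite nudge. Two phases never suffice, and no other potential makes the two-phase update always point in the right direction. With the usual linear nudge, no finite set of phases determines even the sign of the gradient. For that nudge we find the minimax error of local estimation from $n$ samples, uniformly in the temperature and the nudging range, over all adaptive protocols. In natural units the error is $(2/\pi+o(1))\log\log n/\sqrt n$ for unrestricted nudges and of order $\log n/\sqrt n$ for nonnegative ones, compared with $n^{-1/3}$ for tuned symmetric EP. We also find the exact leading constants for bounded ranges, and show that the strongest nudge of a rate-optimal protocol must diverge with $n$.
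\end{abstract}

\section{Introduction}

Backpropagation computes the gradient of a loss with a separate backward circuit \citep{rumelhart1986}, which physical and biological networks generally lack. Energy-based models offer a substitute. In Boltzmann machines \citep{ackley1985}, Contrastive Hebbian Learning \citep{movellan1991} and Equilibrium Propagation \citep{scellier2017}, the network equilibrates with and without a teaching signal, and each parameter compares one statistic across these phases. In EP the teaching signal is the loss multiplied by a nudging strength $\beta$. The supervised gradient emerges as $\beta\to0$, which is also the limit in which thermal noise overwhelms the comparison.

Several works address finite nudging. \citet{litman2025} proved that, in a Gibbs ensemble, the two-phase update at finite $\beta$ is the exact gradient of a free-energy difference, and observed numerically that strong nudges have a better signal-to-noise ratio. This free-energy difference is a surrogate for the supervised loss. \citet{zhang2026} showed that the two objectives can lead to very different trained machines, and argued for the surrogate when the task is to learn a distribution. When the supervised loss is the goal, symmetric nudging reduces the bias from $O(\beta)$ to $O(\beta^2)$ \citep{laborieux2021}, while the variance from $n$ samples is of order $1/(n\beta^2)$; see \citet{de2026} and \citet{bosch2026} for recent analyses. Balancing these terms gives a root-mean-square error of order $n^{-1/4}$ for one-sided EP and $n^{-1/3}$ for symmetric EP. Differences of any fixed higher order, as in \citet{fabian1967}, still lose a power of $n$. Exact gradients are available with additional resources. Holomorphic EP uses complex-valued states \citep{laborieux2022}, and the covariance rule of \citet{massar2025} sends the loss of every sample to every parameter.

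We ask whether real, finite nudges and purely local measurements can deliver the supervised gradient, and how accurately they can do so from a given number of samples.

Our first result upgrades the identity of \citet{litman2025} from the surrogate to the loss. Replace the nudge $\beta\ell$ by $-T\log(1-\beta\ell/T)$, and replace the arithmetic mean of the $\pm\beta$ estimates in symmetric EP by their harmonic mean. The result is exactly the supervised gradient (Theorem~\ref{thm:harmonic}). Theorem~\ref{thm:necessity} shows that three phases are necessary, and that finitely many linear nudges cannot replace them.

Our second result keeps the linear nudge and determines the best accuracy that any local rule can reach (Theorem~\ref{thm:minimax}). For a bounded loss, the optimal error exceeds $n^{-1/2}$ by a factor of the following order.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cccc}
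range of $\beta$ & $[0,B]$ & $[-B,B]$ & $[0,\infty)$ & $\R$\\ \hline
factor & $(\log n/\log\log n)^2$ & $\log n/\log\log n$ & $\log n$ & $\log\log n$
\end{tabular}
\end{center}
We find the leading constant in the first, second and fourth cases, and the order of the error throughout the transitions between them. On $\R$ the optimal rule is necessarily nonlinear: every finite-difference scheme with preassigned weights, of whatever order, loses a factor of order at least $\log n$.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:exact} proves the exact identity and its converse, Section~\ref{sec:cost} treats linear nudging, and Section~\ref{sec:other} compares other rules and covers unbounded losses. The appendices contain the interpolation formulas and the lower bounds.

\section{The Thermal Foundation for Local Gradient Estimation}\label{sec:setup}

We work in the Gibbs framework of \citet{litman2025}, but allow the nudge to be any function of the loss.

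\subsection{From Linear Nudges to Nudging Potentials}

\begin{definition}[System and Phase]
A \emph{system} consists of a measure space $\mathcal S$, a measurable energy $E(\theta,s)$ that is continuously differentiable in $\theta\in\R^p$, and a measurable loss $\ell(s)\ge0$. Fix a temperature $T>0$. A real function $\phi$ of the loss is called a \emph{nudging potential}, and its \emph{phase} is the probability density
\begin{align}
\rho_\phi(s)\propto\exp\left(-\frac{E(\theta,s)+\phi(\ell(s))}{T}\right).
\end{align}
We write $\E_\phi$ for expectation in this phase, $\E_\beta$ for the \emph{linear nudge} $\phi(\ell)=\beta\ell$, and $\E_0$ for the free phase.
\end{definition}

\begin{definition}[Logarithmic Nudge]
A strength $\beta\ne0$ is \emph{admissible} if $\beta\ell<T$ everywhere. In that case the logarithmic nudge is
\begin{align}
\lambda_\beta(\ell)\defeq-T\log(1-\beta\ell/T).
\end{align}
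Every negative $\beta$ is admissible, even for an unbounded loss.
\end{definition}

\subsection{The Supervised Loss and Local Protocols}

The supervised loss is $\Ls(\theta)\defeq\E_0[\ell]$. The main theorem of \citet{litman2025} concerns a different objective:
\begin{align}\label{eq:litman}
\E_1[\grad_\theta E]-\E_0[\grad_\theta E]=\grad_\theta J,\qquad J(\theta)=-T\log\E_0\bigl[e^{-\ell/T}\bigr].
\end{align}
To study a single parameter, we fix $\theta$ and one of its coordinates. We write $\partial$ for the derivative in that coordinate and call $f\defeq\partial E(\theta,\cdot)$ the \emph{local statistic}.

\begin{definition}[Local Protocol and Minimax Error]\label{def:protocol}
Let $I\subseteq\R$ be an interval containing $0$. A \emph{local protocol} runs for at most $n$ rounds. In each round it chooses $\beta\in I$, possibly at random and using its earlier observations, and observes $f(s)$ for a fresh sample $s$ from the phase with nudge $\beta\ell$. It then returns an estimate $\widehat{\partial\Ls}$. Given $G,M>0$, the minimax error is
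\begin{align}
R_n(I)\defeq\inf_{\text{protocols}}\ \sup_{\text{systems}}\ \Bigl(\E\bigl[(\widehat{\partial\Ls}-\partial\Ls)^2\bigr]\Bigr)^{1/2},
\end{align}
where the supremum is over systems with $0\le\ell\le M$ and $\E_\beta[f^2]\le G^2$ for all $\beta\in I$.
\end{definition}

As in contrastive learning generally, the loss reaches the parameter only through its effect on the equilibrium.

\subsection{Regularity Conditions}

\paragraph{Domination.} We assume that, near the parameter value under consideration, $(1+\ell)(1+\|\grad_\theta E\|)e^{-E/T}$ is bounded by an integrable function of $s$. Differentiation under the integral then gives the standard response formula \citep{massar2025}
\begin{align}\label{eq:cov}
\grad_\theta\Ls=-\frac1T\,\Cov_0[\ell,\grad_\theta E].
\end{align}
No convexity or smoothness in $s$ is assumed.

\paragraph{Finite Systems.} Every finitely supported law of $(\ell,f)$ with $\ell\ge0$ is the free law of a system. Take its support as $\mathcal S$, with counting measure, and evaluate $E(\theta,s)=-T\log\Pr(s)+\theta f(s)$ at $\theta=0$. All our counterexamples and lower bounds use systems of this kind.

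\section{Exact Gradients for the Supervised Loss}\label{sec:exact}

For admissible $\beta$, define the two-phase contrast
\begin{align}
D_\beta\defeq\frac1\beta\Bigl(\E_{\lambda_\beta}[\grad_\theta E]-\E_0[\grad_\theta E]\Bigr).
\end{align}

\begin{theorem}[Gradient as Harmonic Contrast]\label{thm:harmonic}
For every admissible $\beta$, the contrast is a positive multiple of the supervised gradient:
\begin{align}\label{eq:two}
D_\beta=\frac{\grad_\theta\Ls}{1-\beta\Ls/T}.
\end{align}
For any two distinct admissible strengths $\alpha$ and $\beta$,
\begin{align}\label{eq:three}
\grad_\theta\Ls=\frac{(\beta-\alpha)\,D_\alpha D_\beta}{\beta D_\beta-\alpha D_\alpha},
\end{align}
where the operations are coordinatewise and $0/0=0$. In particular, if $\pm\beta$ are admissible, then $\grad_\theta\Ls=2D_\beta D_{-\beta}/(D_\beta+D_{-\beta})$.
\end{theorem}

\begin{proof}
Put $z_\beta=1-\beta\Ls/T=\E_0[1-\beta\ell/T]>0$. The nudged phase is $\rho_0\,(1-\beta\ell/T)/z_\beta$, so
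\begin{align}
\E_{\lambda_\beta}[f]-\E_0[f]=\frac{\E_0\bigl[(1-\beta\ell/T)(f-\E_0[f])\bigr]}{z_\beta}=-\frac{\beta\,\Cov_0[\ell,f]}{Tz_\beta}.
\end{align}
With \eqref{eq:cov} this proves \eqref{eq:two}. Since $\beta z_\alpha-\alpha z_\beta=\beta-\alpha$, each coordinate of the denominator in \eqref{eq:three} equals $(\beta-\alpha)\partial\Ls/(z_\alpha z_\beta)$. The corresponding numerator equals $(\beta-\alpha)(\partial\Ls)^2/(z_\alpha z_\beta)$. Their ratio is $\partial\Ls$, and both vanish when $\partial\Ls=0$.
\end{proof}

\begin{remark}[Connection to Reward Weighting]
Equation \eqref{eq:two} is \eqref{eq:litman} applied to the transformed loss $\lambda_\beta(\ell)$. The idea behind it, weighting a distribution by a positive reward, is that of \citet{dayan1997}. The factor $z_\beta$ differs between training examples, so \eqref{eq:two} alone does not give the gradient of an averaged loss. The third phase removes this factor without measuring the loss. Each parameter uses three averages of its own statistic, and the nudging force $-\beta\grad_s\ell/(1-\beta\ell/T)$ acts only on the units that the loss involves.
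\end{remark}

We next show that the ingredients of this rule are forced. Fix $M>0$ and consider finite systems with loss in $[0,M]$ and potentials on $[0,M]$. A list of phases \emph{determines} a quantity if any two such systems that give $f$ the same law in each listed phase also agree on that quantity.

\begin{theorem}[Necessity of the Logarithm and of Three Phases]\label{thm:necessity}
\leavevmode
\begin{enumerate}
\item[(a)] The free phase and one potential $\phi$ determine the sign of $\partial\Ls$ if and only if $\phi$ is a logarithmic nudge plus a constant.
\item[(b)] No finite list of linear nudges determines the sign of $\partial\Ls$.
\item[(c)] No two phases, whatever their potentials, determine $\partial\Ls$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given potentials $\phi_1,\dots,\phi_m$, put $u_j=e^{-\phi_j/T}$. Suppose that the function $y\mapsto y$ on $[0,M]$ is not in the span of $1,u_1,\dots,u_m$. Point evaluations span the dual of any finite-dimensional space of functions. Hence there are finitely many numbers $c_y$ with
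\begin{align}
\sum_y|c_y|=1,\qquad\sum_yc_y=0,\qquad\sum_yc_yu_j(y)=0\ \text{ for all }j,\qquad\sum_yc_y\,y\ne0.
\end{align}
Give the state $y$ probability $|c_y|$, loss $y$, and statistic $f=\operatorname{sign}c_y$. Then $f$ is a fair sign in the free phase and in every listed phase, while $\partial\Ls\neq0$. Replacing $f$ by $-f$ preserves these laws and reverses the gradient. So the sign is not determined.

For (a), it follows that $y$ must lie in the span of $1$ and $u_1$. Thus $u_1$ is positive, affine and nonconstant, which means $u_1(y)=u_1(0)(1-\beta y/T)$ with $\beta$ admissible. The converse is \eqref{eq:two}. For (b), discard any zero strengths. The operator $\frac{\dd}{\dd y}\prod_j(\frac{\dd}{\dd y}+\beta_j/T)$ annihilates $1$ and every $e^{-\beta_jy/T}$, but not $y$.

For (c), put $r_j=u_j(M)/u_j(0)$ for $j=1,2$. Let $\ell$ equal $M$ with probability $q\in[1/3,2/3]$ and $0$ otherwise, and put $z_j=1+(r_j-1)q$. For small $|\varepsilon|$ there is a sign $f$ with
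\begin{align}
\E_0[f\,1_{\ell=M}]=\varepsilon z_2,\qquad\E_0[f\,1_{\ell=0}]=-\varepsilon r_1z_2.
\end{align}
Its means in the two phases are $0$ and $\varepsilon(r_2-r_1)$, and $\Cov_0[\ell,f]=M\varepsilon z_1z_2$. If $r_1=r_2$, vary $\varepsilon$. Otherwise $z_1z_2$ is a nonconstant polynomial in $q$, and we vary $q$. In both cases the gradient changes while the two laws do not.
\end{proof}

\section{The Statistical Cost of Linear Nudging}\label{sec:cost}

By Theorem~\ref{thm:necessity}(b), linear nudging needs ever more phases as the required accuracy increases. We now find what this costs in samples.

\subsection{Natural Units and Stencils}

Put $x=\ell/M$ and $t=\beta M/T$, and replace $f$ by $f/G$. The \emph{response} of a system is
\begin{align}
g(t)=\frac{\E_0[fe^{-tx}]}{\E_0[e^{-tx}]},\qquad\text{so that}\qquad\partial\Ls=\frac{GM}{T}\,g'(0).
\end{align}
The range $[0,B]$ or $[-B,B]$ becomes $[0,b]$ or $[-b,b]$, where $b=BM/T$. Let $r_n=TR_n/(GM)$ be the minimax error for $g'(0)$. For one-sided ranges we keep $x\in[0,1]$ and set $W(t)=1$. For symmetric ranges we shift $x$ into $[-1/2,1/2]$, which leaves $g$ unchanged, and set $W(t)=e^{|t|}$. Throughout, $\Lambda=\log n$, and $c,C$ and the constants implicit in $\asymp$ are positive and absolute.

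\begin{definition}[Stencil]
A \emph{stencil} of order $k$, radius $b_0$ and mass $K$ consists of nodes $t_0=0,t_1,\dots,t_m$, with $m\le k+1$ and $|t_j|\le b_0$, and real weights $w_j$. We require $\sum_jw_jP(t_j)=P'(0)$ for all polynomials $P$ of degree at most $k$, and
\begin{align}\label{eq:stencil}
\sum_{j=0}^m|w_j|\le K,\qquad|w_j|\,W(t_j)\le\frac{6K}{j^2},\qquad\min\{1,|t_j|\}\le\frac{6j^2}{K}\qquad(j\ge1).
\end{align}
\end{definition}

\begin{lemma}[Stencils of Small Mass]\label{lem:stencil}
Let $b_0>0$.
\begin{enumerate}
\item[(a)] For $W=1$ and every $k\ge1$, there is a stencil of order $k$ in $[0,b_0]$ with $K=2k^2/b_0$.
\item[(b)] For $W=e^{|t|}$, every $\gamma\in(1,2]$ and every odd $k\ge b_0/(\gamma-1)$, there is a stencil of order $k$ in $[-b_0,b_0]$ with
\begin{align}
\frac k{b_0}\le K\le\frac k{b_0}+\frac{2\gamma}{\pi}\log(1+b_0)+4.
\end{align}
\end{enumerate}
\end{lemma}

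The proof is in Appendix~\ref{app:stencil}.

\subsection{A Fitted Contrast}

Applying a stencil directly to $g$ is wasteful, because $g$ can have complex poles near the real axis. We therefore fit a system to the data and apply the stencil to the residual, in the manner of a one-step estimator \citep{vandervaart1998}. Multiplying the residual by the two partition functions makes it entire. These factors are unknown, but they are close to $1$ at the nodes that carry most of the weight.

\begin{lemma}[Error of the Fitted Contrast]\label{lem:upper}
Suppose the nudging range contains a stencil of order $k$, radius $b_0$ and mass $K\ge1$. If $n>k+2$, then a nonadaptive protocol gives
\begin{align}\label{eq:upper}
r_n\le\frac{K+CK^{5/6}}{\sqrt{n-k-2}}+CK\tau,\qquad\tau\defeq\frac{(2b_0)^{k+1}}{(k+1)!}\le\Bigl(\frac{2eb_0}{k+1}\Bigr)^{k+1}.
\end{align}
\end{lemma}

\begin{proof}
Put $d_0=1$ and $d_j=\min\{1,K/j^2\}$ for $j\ge1$. We first show that the difference $h=g-\tilde g$ of any two responses in the class satisfies
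\begin{align}\label{eq:key}
\Bigl|h'(0)-\sum_jw_jh(t_j)\Bigr|\le C\sum_jd_j|h(t_j)|+CK\tau.
\end{align}
Let $(x,f)$ and $(\tilde x,\tilde f)$ be independent free samples of the two systems, and let $y=x+\tilde x$. Then $y\in[0,2]$ in the one-sided case and $y\in[-1,1]$ in the symmetric case. Define
\begin{align}
V(t)=\E[e^{-ty}],\qquad N(t)=V(t)h(t)=\E[(f-\tilde f)e^{-ty}].
\end{align}
Since $\E|f-\tilde f|\le2$, the function $N$ differs from its Taylor polynomial of degree $k$ by at most $2W(t_j)\tau$ at $t_j$. By \eqref{eq:stencil}, $\sum_j|w_j|W(t_j)\le CK$. Therefore
\begin{align}
\Bigl|N'(0)-\sum_jw_jV(t_j)h(t_j)\Bigr|\le CK\tau.
\end{align}
Now $N'(0)=h'(0)+V'(0)h(0)$ with $|V'(0)|\le2$. Also $|V(t)-1|\le2W(t)\min\{1,|t|\}$ on the range, so \eqref{eq:stencil} gives $|w_j||V(t_j)-1|\le72d_j$. This proves \eqref{eq:key}.

We now define the protocol. Put $\nu=n-k-2$, $\eta=K^{-1/6}/2$ and $\Sigma=\sum_jd_j^{2/3}$. Splitting the sum at $j=\sqrt K$ shows that $\Sigma\le C\sqrt K$. At the node $t_j$ take
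\begin{align}
n_j=\Bigl\lceil\nu\Bigl((1-\eta)\frac{|w_j|}{K}+\eta\frac{d_j^{2/3}}{\Sigma}\Bigr)\Bigr\rceil
\end{align}
samples, at most $n$ in total. Let $\hat g_j$ be their mean and $e_j=\hat g_j-g(t_j)$. Choose a system in the class whose response $\tilde g$ minimizes $\sum_jd_j|\hat g_j-\tilde g(t_j)|$ to within $1/n$. For measurability, take the first such system in a fixed sequence whose vectors $(\tilde g(t_j))_j$ are dense among the attainable ones. Return
\begin{align}
\hat\psi=\tilde g'(0)+\sum_jw_j\bigl(\hat g_j-\tilde g(t_j)\bigr).
\end{align}

With $h=g-\tilde g$, the error is $\hat\psi-g'(0)=\sum_jw_je_j+\sum_jw_jh(t_j)-h'(0)$. The true system competes in the fit, so $\sum_jd_j|h(t_j)|\le2\sum_jd_j|e_j|+1/n$. By \eqref{eq:key},
\begin{align}
|\hat\psi-g'(0)|\le\Bigl|\sum_jw_je_j\Bigr|+C\sum_jd_j|e_j|+\frac Cn+CK\tau.
\end{align}
The $e_j$ are independent and centered, with variances at most $1/n_j$. Hence, in $L^2$,
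\begin{align}
\Bigl\|\sum_jw_je_j\Bigr\|_2\le\frac{K}{\sqrt{(1-\eta)\nu}}\le\frac{K+K^{5/6}}{\sqrt\nu},\qquad
\Bigl\|\sum_jd_j|e_j|\Bigr\|_2\le\frac{\Sigma^{3/2}}{\sqrt{\eta\nu}}\le\frac{CK^{5/6}}{\sqrt\nu}.
\end{align}
Adding these bounds gives \eqref{eq:upper}.
\end{proof}

\subsection{The Minimax Error}

\begin{theorem}[Minimax Error of Finite-Nudge Learning]\label{thm:minimax}
Let $b=BM/T$ and $\kappa=\log n/\log(e+b^{-1}\log n)$. There is an absolute $n_0$ such that, for all $n\ge n_0$ and all $b\in[n^{-1/2},\infty]$,
\begin{align}\label{eq:rates}
R_n([0,B])\asymp\frac{GM}{T\sqrt n}\Bigl(\frac{\kappa^2}{b}+\log n\Bigr),\qquad
R_n([-B,B])\asymp\frac{GM}{T\sqrt n}\Bigl(\frac{\kappa}{b}+\log\log n\Bigr).
\end{align}
Here $B=\infty$ stands for the ranges $[0,\infty)$ and $\R$. Moreover, as $n\to\infty$ with $G,M,T$ and $B<\infty$ fixed,
\begin{align}
R_n([0,B])&=(1+o(1))\,\frac{G}{2B\sqrt n}\Bigl(\frac{\log n}{\log\log n}\Bigr)^2,\label{eq:c1}\\
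R_n([-B,B])&=(1+o(1))\,\frac{G}{2B\sqrt n}\,\frac{\log n}{\log\log n},\label{eq:c2}\\
R_n(\R)&=(1+o(1))\,\frac{2GM}{\pi T}\,\frac{\log\log n}{\sqrt n}.\label{eq:c3}
\end{align}
All the upper bounds are attained by nonadaptive protocols.
\end{theorem}

\begin{proof}
The lower bounds are proved in Appendix~\ref{app:lower}. For the upper bounds we combine Lemmas~\ref{lem:stencil} and~\ref{lem:upper}. In every case $k=O(\Lambda)$, so $n-k-2\sim n$.

For \eqref{eq:rates}, put $b_0=\min\{b,\Lambda\}$, $\varrho=\Lambda/b_0\ge1$ and $\kappa_0=\Lambda/\log(e+\varrho)$. Since $b\ge n^{-1/2}$, we have $\kappa_0\ge1$ for large $n$. Let $k$ be the least odd integer with $k\ge C_0\kappa_0$. If the absolute constant $C_0\ge2$ is large enough, then
\begin{align}
\frac{k}{b_0}\ge\frac{C_0\varrho}{\log(e+\varrho)}\ge2e\sqrt{e+\varrho},\qquad\text{and hence}\qquad\tau\le(e+\varrho)^{-k/2}\le\frac1n.
\end{align}
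In particular $k\ge b_0$, so we may take $\gamma=2$, and both stencils have $K\ge1$. Their masses are at most $C\kappa_0^2/b_0$ and $C(\kappa_0/b_0+\log\Lambda)$, respectively. If $b\le\Lambda$, then $b_0=b$ and $\kappa_0=\kappa$. If $b>\Lambda$, then $\kappa_0\le b_0=\Lambda$, and the masses are at most $C\Lambda$ and $C\log\Lambda$. This gives the upper bounds in \eqref{eq:rates}.

For \eqref{eq:c1} and \eqref{eq:c2}, fix $\varepsilon>0$ and take $b_0=b$, $\gamma=2$ and odd $k\sim(1+\varepsilon)\Lambda/(2\log\Lambda)$. Then $\tau=n^{-(1+\varepsilon)/2+o(1)}$ and $K\to\infty$, so $\sqrt n\,r_n\le(1+o(1))K$. Here $K=2k^2/b$ or $K\sim k/b$, respectively. Let $\varepsilon\to0$.

For \eqref{eq:c3}, fix $\gamma\in(1,2]$ and take $b_0=\Lambda$. Let $k$ be the least odd integer with $k\ge\Lambda\max\{2e^2,1/(\gamma-1)\}$. Then $\tau\le e^{-k}\le1/n$ and $K\le(2\gamma/\pi)\log\Lambda+O_\gamma(1)$. Let $n\to\infty$ and then $\gamma\to1$.
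\end{proof}

\begin{remark}[Connection to the Signal-to-Noise Advantage]
Theorem~\ref{thm:minimax} gives a rigorous form of the advantage of strong nudging seen in the experiments of \citet{litman2025}, with the bias included. On a fixed bounded range, the leading term of the optimal error is proportional to $1/B$ and does not depend on $T$ or $M$. For nonnegative nudges, the best order $\log n/\sqrt n$ is reached if and only if $B$ is at least of order $(T/M)\log n$. No fixed bounded range reaches the rate \eqref{eq:c3}. The nodes and sample counts do not depend on the coordinate, so the same $n$ samples serve all parameters at once.
\end{remark}

\section{Connection to Other Rules and Losses}\label{sec:other}

A \emph{fixed-weight rule} returns $\sum_jw_j\hat g_j$, where the $\hat g_j$ are sample means and the nodes, weights and sample counts are chosen in advance, possibly depending on $n$. One-sided EP, symmetric EP, higher-order differences and Richardson extrapolation all have this form. None of them attains \eqref{eq:c3}.

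\begin{proposition}[Suboptimality of Fixed Weights]
With $I=\R$, every sequence of fixed-weight rules has worst-case error at least $(1-o(1))\,GM\log n/(2\pi T\sqrt n)$.
\end{proposition}

\begin{proof}
Let $\varepsilon$ be the worst-case error in natural units. Taking $f$ to be a fair sign independent of $x$ gives $\varepsilon^2\ge\sum_jw_j^2/n_j\ge(\sum_j|w_j|)^2/n$.

For each real $a$, the function $g_a(t)=\tanh((a-t)/2)$ is the response of the system with states $(x,f)=(1,1)$ and $(0,-1)$ in the ratio $e^a:1$. Its bias therefore satisfies $|\sum_jw_jg_a(t_j)-g_a'(0)|\le\varepsilon$. Let $\Phi(t)=e^{-t^2}\sin\xi t$ with $\xi>0$. Integrating $\Phi(z)\coth((z-t)/2)$ around the strip $|\mathrm{Im}\,z|\le\pi$ gives
\begin{align}
\Phi(t)=\int_\R g_a(t)\chi(a)\,\dd a,\qquad\chi(a)=\frac{\Phi(a-\ii\pi)-\Phi(a+\ii\pi)}{4\pi\ii},\qquad\|\chi\|_1\le Ce^{\pi\xi}.
\end{align}
Consequently $\xi=\Phi'(0)\le\sum_j|w_j|+Ce^{\pi\xi}\varepsilon\le\varepsilon(\sqrt n+Ce^{\pi\xi})$. Take $\pi\xi=\Lambda/2-\log\Lambda$.
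\end{proof}

Logarithmic nudges remove the excess factor altogether.

\begin{proposition}[Optimality of the Harmonic Contrast]
Let $n\ge3$, $0\le\ell\le M$ and $\E_0[f^2]\le G^2$. The rule of Theorem~\ref{thm:harmonic} with $\beta=-\alpha=T/(2M)$ yields an estimate with error at most $CGM/(T\sqrt n)$. Every local protocol, even one allowed arbitrary potentials, has worst-case error at least $cGM/(T\sqrt n)$.
\end{proposition}

\begin{proof}
Both nudged densities are at most $2\rho_0$. With $\lfloor n/3\rfloor$ samples per phase, $D_{\pm\beta}$ are therefore estimated with error at most $CG/(\beta\sqrt n)$. Apply to these estimates the function equal to $2uv/(u+v)$ for $uv>0$ and to $0$ otherwise. It is $2$-Lipschitz in each variable and equals $\partial\Ls$ at the true contrasts.

For the lower bound, use natural units. Let $x$ be uniform on $\{0,1\}$, and let $f$ be a sign with $\E[f\mid x]=\vartheta(1-2x)$, where $|\vartheta|\le1/2$. Then $g'(0)=\vartheta/2$. In any phase the mean of $f$ is $a\vartheta$, with $|a|\le1$ independent of $\vartheta$. Lemma~\ref{lem:vantrees} applies with $\mathcal I=4/3$ and $\Delta=\delta=1/2$.
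\end{proof}

Finally, the method covers unbounded losses with exponential tails, such as the squared error of an output with Gaussian tails.

\begin{proposition}[Unbounded Losses]\label{prop:unbounded}
In Definition~\ref{def:protocol}, replace $\ell\le M$ by $\E_0[e^{\ell/M}]\le2$. For $n\ge n_0$ and $BM/T\ge1/4$,
\begin{align}
R_n([0,B])\asymp\frac{GM}{T}\,\frac{(\log n)^2}{\sqrt n}.
\end{align}
\end{proposition}

\begin{proof}
Take $b_0=1/4$ in the proof of Lemma~\ref{lem:upper}. Now $y\ge0$, $\E[y]\le2$ and $\E[e^y]\le4$, so the bounds on $V$ still hold. By Cauchy--Schwarz, the Taylor remainder of $N$ on $[0,b_0]$ is at most
\begin{align}
\frac{2\sqrt{\E[y^{2k+2}]}}{(k+1)!}\,b_0^{k+1}\le\frac{4\sqrt{(2k+2)!}}{(k+1)!}\,b_0^{k+1}\le2\cdot2^{-k}.
\end{align}
Thus \eqref{eq:upper} holds with $\tau=2^{-k}$. Taking $k=\lceil\Lambda\rceil$ and $K=8k^2$ proves the upper bound. The lower bound is in Appendix~\ref{app:cheb}.
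\end{proof}

\section{Conclusion}

Finite real nudges give local access to the supervised gradient of a thermal network. Three phases with a logarithmic nudge give it exactly. With the linear nudge, the error exceeds the parametric rate by a slowly growing factor, which we have determined for one-sided and symmetric ranges.

Our statistical results are worst-case bounds and assume exact, independent equilibrium samples. We have not studied the computational cost of the fit in Lemma~\ref{lem:upper}, and we have not determined the leading constant for the range $[0,\infty)$.

\newpage
\appendix

\section{Construction of the Stencils}\label{app:stencil}

We prove Lemma~\ref{lem:stencil}. Part (a) is classical Chebyshev differentiation. Part (b) uses a construction of Bernstein--Szeg\H{o} type \citep[Section~2.6]{szego1975}. Its logarithmic term is the counterpart of the logarithmic Markov--Bernstein factor for the weight $e^{-|t|}$ found by \citet{nevai1986}. We need the leading constant and bounds on the individual weights, so we give a direct proof. Below, $\Ch_k$ is the Chebyshev polynomial of the first kind.

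\subsection{One-Sided Nodes}

Let $t_j=b_0\sin^2(j\pi/2k)$ for $0\le j\le k$. Differentiating the Lagrange interpolant at $0$ gives the first row of the Chebyshev differentiation matrix \citep[Chapter~6]{trefethen2000}:
\begin{align}
w_0=-\sum_{j\ge1}\frac1{t_j},\qquad w_j=\frac{2(-1)^{j+1}}{t_j}\quad(1\le j<k),\qquad w_k=\frac{(-1)^{k+1}}{t_k}.
\end{align}
The polynomial $P(t)=-\Ch_k(1-2t/b_0)$ satisfies $P(t_j)=\operatorname{sign}w_j$. Hence $\sum_j|w_j|=P'(0)=2k^2/b_0=K$. The other two conditions in \eqref{eq:stencil} follow from $2j^2/K\le t_j\le\pi^2j^2/(2K)$. \qed

\subsection{Symmetric Nodes}

Put $a_r=\pi(2r-1)/(4\gamma)$, $c_r=(1+b_0^2/a_r^2)^{1/2}$ and $K=b_0^{-1}\sum_{r=1}^kc_r$. Since $(2r-1)^2\ge4r(r-1)$ and $\gamma\le2$,
\begin{align}\label{eq:tail}
\sum_{r>q}a_r^{-2}\le\frac2q\qquad\text{for every integer }q\ge1.
\end{align}
We have $0\le(c_r-1)/b_0\le\min\{1/a_r,\ b_0/(2a_r^2)\}$. Use the first bound for $r\le q=\lceil b_0\rceil$, together with $\sum_{r\le q}(2r-1)^{-1}\le1+\frac12\log q$, and the second for $r>q$. This gives the stated bounds on $K$.

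\paragraph{Modulus and phase.} Write $t=b_0\sin\omega$ with $|\omega|\le\pi/2$, and define
\begin{align}
Q=\prod_{r=1}^k(\cos\omega+\ii c_r\sin\omega)=|Q|e^{\ii\varphi},\qquad\varphi=\sum_{r=1}^k\varphi_r,
\end{align}
where $\varphi_r\in[-\pi/2,\pi/2]$ is the argument of the $r$th factor. Direct calculation gives
\begin{align}\label{eq:phase}
|Q|^2=\prod_{r=1}^k\Bigl(1+\frac{t^2}{a_r^2}\Bigr),\qquad\sin\varphi_r=\frac{c_r\sin\omega}{\sqrt{1+t^2/a_r^2}},\qquad\varphi_r'(\omega)=\frac{c_r}{1+t^2/a_r^2}.
\end{align}
The corresponding infinite product is $\cosh2\gamma t$. By \eqref{eq:tail} and $|t|/k\le\gamma-1$,
\begin{align}\label{eq:modulus}
|Q|^2\ge e^{-2t^2/k}\cosh2\gamma t\ge\tfrac12e^{2|t|},\qquad\text{and also}\qquad|Q|\ge1.
\end{align}

\paragraph{Nodes and weights.} The phase $\varphi$ is odd and increases strictly from $-k\pi/2$ to $k\pi/2$. For $1\le l\le(k+1)/2$, let $t_{2l-1}=-t_{2l}$ be the point where $\varphi=(2l-1)\pi/2$. Add the node $t_0=0$ with $w_0=0$.

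Because $k$ is odd, $U(t)=\cos\omega\,\mathrm{Re}\,Q$ is an even polynomial in $t$ of degree at most $k+1$, with $U(0)=1$. It vanishes at $t_1,\dots,t_{k+1}$, so these are all its zeros and they are simple. If $\deg P\le k$, the residues of $P(t)/(t^2U(t))$ sum to zero. Thus
\begin{align}
P'(0)=\sum_{j\ge1}w_jP(t_j),\qquad w_j=-\frac1{t_j^2\,U'(t_j)}.
\end{align}
Differentiating $U=\cos\omega\,|Q|\cos\varphi$ gives $U'(t_j)=-|Q|\varphi'\sin\varphi/b_0$ at an interior node. At $t_j=\pm b_0$, l'H\^opital's rule gives twice this value. Hence $w_j$ has the sign of $\sin\varphi=\pm1$, and at each node
\begin{align}\label{eq:weight}
|w_j|\,|Q|\le\frac1{b_0\,\varphi'\sin^2\omega}.
\end{align}

\paragraph{The three bounds.} The function $\mathrm{Im}\,Q=|Q|\sin\varphi$ is a polynomial in $t$ of degree at most $k$, with derivative $K$ at $0$. Applying the stencil to it gives $\sum_j|w_j||Q|=K$. Since $|Q|\ge1$, the first condition in \eqref{eq:stencil} follows.

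By symmetry it is enough to check the other two at $t=t_{2l-1}$, for $j\in\{2l-1,2l\}$. By \eqref{eq:phase}, $\sin^2\varphi_r=c_r\varphi_r'\sin^2\omega$. Cauchy--Schwarz gives
\begin{align}
2l-1=\frac2\pi\varphi\le\sum_r\sin\varphi_r\le\bigl(b_0K\varphi'\sin^2\omega\bigr)^{1/2}.
\end{align}
With \eqref{eq:modulus} and \eqref{eq:weight}, this yields $|w_j|e^{|t_j|}\le\sqrt2K/(2l-1)^2\le6K/j^2$. Finally, $a_1\ge\pi/8$, so
\begin{align}
\frac{j\pi}{2}\ge\varphi\ge\sum_r\sin\varphi_r\ge\frac{Kt}{\sqrt{1+t^2/a_1^2}}\ge\frac K3\min\{1,t\}.
\end{align}
This is stronger than the third condition. \qed

\section{The Lower Bounds: Constructions and Proofs}\label{app:lower}

We work in natural units. Every system below has $f=\pm1$, so it satisfies the moment condition on every range. A lower bound that we prove for one range therefore holds for all smaller ranges. The use of extremal polynomials for both estimators and hard instances follows the general approach of \citet{lepski1999} and \citet{cai2011}.

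\subsection{An Information Inequality}

The next lemma is the van Trees inequality \citep{gill1995} for adaptive sampling.

\begin{lemma}\label{lem:vantrees}
Consider finite systems with $f=\pm1$ whose probabilities depend smoothly on $\vartheta\in[-\delta,\delta]$. Suppose that in every available phase the mean $\mu_\vartheta$ of $f$ satisfies $|\mu_\vartheta|<1$ and $(\partial_\vartheta\mu_\vartheta)^2\le\mathcal I\,(1-\mu_\vartheta^2)$. Suppose also that $\psi(\vartheta)=g_\vartheta'(0)$ satisfies $\psi'\ge\Delta$. Then every protocol has worst-case error at least $\Delta/\sqrt{n\mathcal I+\pi^2/\delta^2}$.
\end{lemma}

\begin{proof}
Draw $\vartheta$ from the density $\varpi(\vartheta)=\delta^{-1}\cos^2(\pi\vartheta/2\delta)$, whose Fisher information is $\pi^2/\delta^2$. Condition on the internal randomness of the protocol. The observations $z\in\{\pm1\}^n$ have likelihood $p_\vartheta(z)=\prod_j(1+z_j\mu_{\vartheta,j})/2$, where the $j$th phase depends only on $z_1,\dots,z_{j-1}$. The score is a sum of martingale differences, so its variance is at most $n\mathcal I$. Integration by parts in $\vartheta$ gives
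\begin{align}
\E\bigl[(\hat\psi-\psi)\,\partial_\vartheta\log(\varpi p_\vartheta)\bigr]=\E[\psi']\ge\Delta.
\end{align}
Apply Cauchy--Schwarz and average the squared error over the internal randomness.
\end{proof}

For a finite sum $N(t)=\sum_yN_ye^{-ty}$, call the numbers $y$ its \emph{exponents}, and put
\begin{align}
\|N\|=\sum_y|N_y|,\qquad N^\sharp(t)=\sum_y|N_y|e^{-ty}.
\end{align}
This norm is submultiplicative, so the Chebyshev recurrence gives $\|\Ch_k(N)\|\le(1+2\|N\|)^k$. Suppose $F$ and $Z\neq0$ are real sums whose exponents are allowed values of $x$, and that $|F_y|\le Z_y$ for all $y$. Then $F/Z$ is the response of the finite system
\begin{align}\label{eq:realize}
\Pr(x=y,\ f=\pm1)=\frac{Z_y\pm F_y}{2Z(0)}.
\end{align}

\subsection{Unrestricted Nudges}

\begin{proposition}\label{prop:loglog}
For the range $\R$, $\ \sqrt n\,r_n\ge(2/\pi-o(1))\log\log n$.
\end{proposition}

\begin{proof}
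Let $k=\lfloor\Lambda/100\rfloor$ and $\sigma_r=\sin((2r-1)\pi/4k)$ for $1\le r\le k$. The function $\cosh2kz$ is a polynomial of degree $k$ in $\sinh^2z$. Comparing zeros and values at $0$, and then leading terms, gives
\begin{align}
\cosh2kz=\prod_{r=1}^k\Bigl(1+\frac{\sinh^2z}{\sigma_r^2}\Bigr),\qquad\prod_{r=1}^k\sigma_r^{-1}=2^{k-1/2}.
\end{align}
For real $t$, define
\begin{align}
S(t)=\mathrm{Im}\prod_{r=1}^k\Bigl(1+\frac{\ii\sinh(t/4k)}{\sigma_r}\Bigr)^4.
\end{align}
Its exponents lie in $[-1,1]$, its norm is at most $\prod_r(2/\sigma_r)^4\le256^k$, and
\begin{align}\label{eq:S}
|S(t)|\le\cosh^2\frac t2,\qquad S(0)=0,\qquad S'(0)=\frac1k\sum_r\frac1{\sigma_r}\ge\frac4\pi\sum_{r=1}^k\frac1{2r-1}\ge\frac2\pi\log k.
\end{align}

The exponents of $S$ spread over twice the interval allowed for $x$. To use all of them, we perturb the partition function as well as the numerator. Split the terms of $S$ by the sign of the exponent to write $S=e^{t/2}S_++e^{-t/2}S_-$, where $S_\pm$ have exponents in $[-1/2,1/2]$. Put
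\begin{align}
X=S_++S_-,\qquad Y=k(S_--S_+),\qquad H=X^\sharp+Y^\sharp,\qquad\delta=n^{-1/3}.
\end{align}
For large $n$, each of $X,Y,H$ has norm at most $2k\,256^k\le n^{1/10}$. For $|\vartheta|\le\delta$, the function
\begin{align}
g_\vartheta(t)=\frac{k^{-1}\sinh(t/2)+\vartheta X(t)}{\cosh(t/2)+\delta H(t)+\vartheta Y(t)}
\end{align}
is a response by \eqref{eq:realize}.

Let a bar denote division by $\cosh(t/2)$. Then $\bar X,\bar Y,\bar H$ and their first derivatives are bounded by $2n^{1/10}$ on $\R$. Since $X\cosh(t/2)-k^{-1}Y\sinh(t/2)=S$,
\begin{align}
\partial_\vartheta g_\vartheta(t)=\frac{S(t)/\cosh^2(t/2)+\delta\bar X\bar H}{(1+\delta\bar H+\vartheta\bar Y)^2}.
\end{align}
Now $\delta n^{1/5}\to0$ and $k\to\infty$. By \eqref{eq:S}, uniformly in $t$ and $\vartheta$,
\begin{align}
g_\vartheta(t)=o(1),\qquad|\partial_\vartheta g_\vartheta(t)|\le1+o(1),\qquad\partial_\vartheta g_\vartheta'(0)=(1+o(1))S'(0).
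\end{align}
Apply Lemma~\ref{lem:vantrees} with $\mathcal I=1+o(1)$, noting that $\delta^{-2}=o(n)$ and $\log k\sim\log\log n$.
\end{proof}

This proves the lower bound in \eqref{eq:c3}.

\subsection{Restricted Nudges}\label{app:cheb}

\begin{lemma}\label{lem:hard}
Let $N$ be a real sum with allowed exponents in $[-1,1]$, such that $|N|\le1$ on the nudging range. Let $\Gamma\ge\max\{1,\|N\|\}$ and $0<\eta\le1/2$. Then
\begin{align}\label{eq:hard}
r_n\ge\frac{|N'(0)|/(1+\eta)-\eta}{\sqrt{n/(1-\eta^2)+\pi^2\Gamma^2/\eta^2}}.
\end{align}
\end{lemma}

\begin{proof}
We may assume $N'(0)\ge0$. Put $\delta=\eta/\Gamma$, $Z=1+\delta N^\sharp$ and $g_\vartheta=\vartheta N/Z$ for $|\vartheta|\le\delta$. These are responses by \eqref{eq:realize}. Since $Z\ge1$, we have $|g_\vartheta|\le\eta$ and $|\partial_\vartheta g_\vartheta|\le1$ on the range. Since $Z(0)\le1+\eta$ and $|Z'(0)|\le\eta$, we have $(N/Z)'(0)\ge N'(0)/(1+\eta)-\eta$. Apply Lemma~\ref{lem:vantrees}.
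\end{proof}

Let $k$ be odd. For the ranges $[0,b]$ with $b\le\infty$ and $[-b,b]$ with $b<\infty$, take respectively
\begin{align}
N_1(t)=\Ch_k\Bigl(1-2\,\frac{1-e^{-t/k}}{1-e^{-b/k}}\Bigr),\qquad N_2(t)=\Ch_k\Bigl(\frac{\sinh(t/2k)}{\sinh(b/2k)}\Bigr).
\end{align}
Their exponents lie in $[0,1]$ and $[-1/2,1/2]$, and each is bounded by $1$ on its range. The arguments of $\Ch_k$ have norms at most $4(1+k/b)-1$ and $2k/b$. So we may take $\Gamma=(8(1+k/b))^k$ in both cases. Moreover,
\begin{align}\label{eq:slopes}
|N_1'(0)|=\frac{2k}{1-e^{-b/k}}\ge2\max\Bigl\{k,\frac{k^2}b\Bigr\},\qquad|N_2'(0)|=\frac1{2\sinh(b/2k)}\ge\frac kb-\frac12.
\end{align}

\paragraph{Leading constants.} Fix $b$ and $\varepsilon\in(0,1)$, and take odd $k\sim(1-\varepsilon)\Lambda/(2\log\Lambda)$. Then $\Gamma=n^{(1-\varepsilon)/2+o(1)}=o(\sqrt n)$. Insert \eqref{eq:slopes} into \eqref{eq:hard}, let $n\to\infty$, and then let $\eta,\varepsilon\to0$. This proves the lower bounds in \eqref{eq:c1} and \eqref{eq:c2}.

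\paragraph{Uniform rates.} Let $b\ge n^{-1/2}$, and let $k$ be the largest odd integer not exceeding $\max\{1,\kappa/10\}$. Then $k\ge\kappa/30$. If $k=1$, then $\Gamma\le16\sqrt n$. Otherwise $k\le\kappa/10\le\Lambda$, and $\log\Gamma\le4k\log(e+\Lambda/b)\le0.4\Lambda$. In either case, \eqref{eq:hard} with $\eta=1/2$ gives $\sqrt n\,r_n\ge c(|N'(0)|-1)$.

For $[0,b]$ we obtain $\sqrt n\,r_n\ge c\kappa^2/b$. The construction with $b=\infty$, for which $\kappa=\Lambda$, gives $\sqrt n\,r_n\ge c\Lambda$ on every one-sided range. For $[-b,b]$ we obtain $\sqrt n\,r_n\ge c\kappa/b-C$. Proposition~\ref{prop:loglog} gives $\sqrt n\,r_n\ge\frac12\log\Lambda$ on every symmetric range once $n\ge n_0$. Combining these proves the lower bounds in \eqref{eq:rates} and completes the proof of Theorem~\ref{thm:minimax}.

\paragraph{Unbounded losses.} Take $N(t)=\Ch_k(2e^{-t}-1)$ with $k=\lfloor\Lambda/6\rfloor$, and put $\Gamma=(7e)^k\le\sqrt n$ and $\eta=1/2$. Then $|N|\le1$ on $[0,\infty)$, $N'(0)=2k^2$ and $\|N\|\le7^k$. The exponents now lie in $[0,k]$, but in the proof of Lemma~\ref{lem:hard} we have $\delta\|N\|\le\eta e^{-k}$. Hence $|Z'(0)|\le\eta$ still holds, and $\E_0[e^x]=Z(-1)/Z(0)\le1+\eta\le2$. The systems therefore belong to the class of Proposition~\ref{prop:unbounded}, and \eqref{eq:hard} gives $\sqrt n\,r_n\ge c\Lambda^2$. \qed

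\end{document}
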